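# Which Functions Are Additive Gaussian Noise Transforms? A Characterization for Pairs of Unrestricted Dimension and Undecidability for Triples of Equal Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reeves's potential function for multilayer networks is built from the mutual information of several random vectors observed in independent Gaussian noise, viewed as a function of the signal-to-noise ratios. This paper asks which functions arise in this way, up to limits and under a unit power constraint.

For two vectors of unrestricted dimension we give a complete answer: apart from normalization and the power bound, the only restrictions are monotonicity, concavity, and submodularity. For three vectors of a common but arbitrary dimension, normalized by that dimension, no algorithm can list linear inequalities that describe the range. Validity of a linear inequality is undecidable, and its best constant cannot be computed even to within one nat. The proof combines a new rigidity theorem for mutual information functions with the theorem MIP\* = RE.

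## I. Introduction

A useful way to study a high-dimensional distribution is to observe it in Gaussian noise. Given random vectors $\underline X=(X_1,\dots,X_L)$, independent standard Gaussian vectors $W_\ell$, and a normalization $N$, let

$$
\widetilde X_\ell(s_\ell)=\sqrt{s_\ell}\,X_\ell+W_\ell,\qquad I_{\underline X}(\mathbf s)=\frac1N I\big(\underline X;\underline{\widetilde X}(\mathbf s)\big).
$$

Reeves [1] proposed that the Legendre transforms of these functions combine additively in networks with orthogonally invariant matrices. Each hidden layer enters his potential through the transform of a pair of vectors. This raises an inverse question: what is the range of the transform?

Several necessary conditions are known. The gradient of $I_{\underline X}$ is one half of the vector of minimum mean-squared errors (MMSE) [2], and $I_{\underline X}$ is concave [3]; see also [4]. For one vector in $\mathbb R^N$, further restrictions follow from Costa's entropy power inequality [5] and the single-crossing property [6], [7]. In the other direction, random codes and superposition codes produce many different one-vector functions [8], [9]. We are not aware of an earlier description of the range for two or more vectors.

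The corresponding question for joint entropies has a long history. For three discrete variables, Shannon's inequalities describe the closure of the range [10]. With more variables, undecidability is known for conditional inequalities [11] and for membership in the closure [12]. Recent preprints treat unconditional inequalities [13] and the capacity of Gaussian networks [14]. None of these results is used here. Our negative result concerns one fixed family of three parallel Gaussian channels, and it excludes approximation as well as exact decision.

### A. Contributions

All statements refer to limits of mutual information functions under a unit power constraint.

- An exact description of the range for two vectors of unrestricted dimension (Theorem 1).
- A rigidity theorem for three vectors in $\mathbb R^N$ (Theorem 2). Two explicit identities force the function, at high signal-to-noise ratio, to be a limit of log-determinants of matrix pencils. No Gaussian assumption is made on the vectors.
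- A proof that the range for three vectors in $\mathbb R^N$ has no effective description (Theorem 3). For unrestricted dimensions the same holds when the number of vectors is part of the input (Theorem 4).

### B. Overview of main results

Given finitely many rational points $\mathbf s_k\in[0,\infty)^3$ and rational coefficients, consider the assertion that

$$
\sum_k c_k\, I_{X_1,X_2,X_3}(\mathbf s_k)\le c_0
$$

for every $N$ and all $X_1,X_2,X_3\in\mathbb R^N$ with $\mathbb E\|X_\ell\|^2\le N$. We prove that no algorithm decides such assertions. The argument has three parts.

- *Linearity:* A scaling identity at low signal-to-noise ratio forces $X_3$ to be nearly a linear function of $(X_1,X_2)$.
- *Gaussianity:* Beyond a phase transition, a second identity forces the remaining uncertainty in $(X_1,X_2)$ to behave like a correlated pair of white Gaussian vectors. The function then determines the limiting spectra of all linear combinations of three symmetric matrices.
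- *Encoding:* These spectra can record a strategy for an arbitrarily large nonlocal game, whose value is uncomputable by the theorem of Ji, Natarajan, Vidick, Wright, and Yuen [15].

**Table I. Status of the range problem.**

| Number of vectors | Unrestricted dimensions | All dimensions equal to $N$ |
|---|---|---|
| $L=2$ | Characterized (Theorem 1) | Not settled here |
| Fixed $L\ge3$ | Not settled here | Uncomputable (Theorem 3) |
| $L$ part of the input | Uncomputable (Theorem 4) | Uncomputable (Theorem 3) |

## II. Additive Gaussian Noise Transforms

Logarithms are natural. We write $\tau M=\frac1N\operatorname{tr}M$, whatever the size of $M$, and $\|M\|_p=(\mathbb E\,\tau|M|^p)^{1/p}$. The operator norm is $\|M\|$. We use Ando's inequality [16, Theorem X.1.3]: for $M,M'\succeq0$ and $p\ge1$,

$$
\operatorname{tr}\big|M^{1/2}-M'^{1/2}\big|^{2p}\le\operatorname{tr}|M-M'|^p. \tag{1}
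$$

### A. Mutual information and its derivatives

Throughout, $\mathbb E\|X_\ell\|^2\le N$. The function $I_{\underline X\mid V}$ is defined by conditioning on side information $V$ that is independent of the noise. Signal-to-noise ratios of independent observations add, so

$$
I_{\underline X\mid V,\underline{\widetilde X}(\boldsymbol\eta)}(\mathbf s)=I_{\underline X\mid V}(\boldsymbol\eta+\mathbf s)-I_{\underline X\mid V}(\boldsymbol\eta). \tag{2}
$$

For $\mathbf s\in(0,\infty)^L$, let $\Sigma$ be the covariance of $\underline X$ given $V$ and $\underline{\widetilde X}(\mathbf s)$, with blocks $\Sigma_{ij}$. Put $T_i=\Sigma^{1/2}E_i\Sigma^{1/2}$, where $E_i$ projects onto block $i$. The derivative formulas of [2], [3] are

$$
2\,\partial_iI=\mathbb E\,\tau\Sigma_{ii}=\mathbb E\,\tau T_i,\qquad
-2\,\partial_i\partial_jI=\mathbb E\,\tau(\Sigma_{ij}\Sigma_{ji})=\mathbb E\,\tau(T_iT_j). \tag{3}
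$$

Thus $0\le\partial_iI\le\frac12$, the function is concave, and it is *submodular*:

$$
I(\mathbf s\vee\mathbf t)+I(\mathbf s\wedge\mathbf t)\le I(\mathbf s)+I(\mathbf t).
$$

Suppose that $\mathbb E\|X_\ell'-X_\ell\|^2\le\delta N$ for all $\ell$. Then, for $0<\theta<1$,

$$
I_{\underline X'\mid V}(\mathbf s)\le\frac{I_{\underline X\mid V}(\mathbf s)}{1-\theta}+\frac{\delta\sum_\ell s_\ell}{2\theta}. \tag{4}
$$

To see this, observe $\underline X$ and $\underline X'-\underline X$ separately, with noise variances $1-\theta$ and $\theta$, and use data processing and concavity. Perturbations of mean square $o(N)$ therefore do not affect limits.

### B. Legendre transforms

Following [1], set

$$
f^*(\mathbf u)=\sup_{\mathbf s\ge0}\Big(f(\mathbf s)-\tfrac12\langle\mathbf u,\mathbf s\rangle\Big).
$$

A continuous concave $f$ can be recovered from $f^*$, so the range can be studied in either domain.

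### C. Examples

Both examples use layered random coding, as in [8], [9].

**Example 1 (Nested orthogonal codes).** Let $h$ be non-decreasing and submodular on $\{0,\dots,k\}^2$, with $h(0,0)=0$. Put $u_a=1-a/k$ and $e_{ab}=s_1u_a+s_2u_b$. We construct pairs with

$$
\lim_{N\to\infty}I_{X_1,X_2}(\mathbf s)=\min_{a,b}\Big(h(a,b)+\tfrac12e_{ab}\Big). \tag{5}
$$

Let $g(a,b)=h(k,k)-h(a,b)$, extended by zero when $a$ or $b$ equals $k+1$. For $1\le i,j\le k+1$, the numbers

$$
r_{ij}=g(i-1,j-1)-g(i,j-1)-g(i-1,j)+g(i,j)
$$

are nonnegative, and $\sum_{i>a,\,j>b}r_{ij}=g(a,b)$. For each $(i,j)$, draw an independent uniform message from $\lceil e^{Nr_{ij}}\rceil$ values. Let $U_a$ collect the messages with $i\le a$, and $U'_b$ those with $j\le b$. Then $(U_a,U_b')$ is uniform, with entropy $Nh(a,b)+O(1)$.

Let $X_1$ consist of $k$ blocks, where block $a$ is $\sqrt{N/k}$ times the standard basis vector indexed by $U_a$. Define $X_2$ in the same way from $U_1',\dots,U_k'$. Revealing $(U_a,U'_b)$ and bounding the remaining information by half the remaining signal energy gives the upper bound in (5).

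For the lower bound, let $x=(\sqrt{s_1}X_1,\sqrt{s_2}X_2)$ and let $x'$ be an independent copy. Then

$$
-NI_{X_1,X_2}(\mathbf s)=\mathbb E\log\mathbb E_{x'}\exp\Big(\langle W,x'-x\rangle-\tfrac12\|x'-x\|^2\Big).
$$

Classify $x'$ by the largest $a$ and $b$ for which its values of $U_a$ and $U_b'$ agree with those of $x$. This class has probability at most $e^{-Nh(a,b)}$. Let $x_{ab}$ and $x'_{ab}$ be the restrictions to the later blocks. They are orthogonal, and each has squared norm $Ne_{ab}$. The exponent is therefore

$$
\langle W,x'_{ab}\rangle-\langle W,x_{ab}\rangle-Ne_{ab}.
$$

We have $\mathbb E\max_{a,b}|\langle W,x_{ab}\rangle|=O(\sqrt N)$. After removing this term, Jensen's inequality gives

$$
-NI_{X_1,X_2}(\mathbf s)\le O(\sqrt N)+\log\sum_{a,b}e^{-Nh(a,b)-Ne_{ab}/2},
$$

which proves (5).

**Example 2 (A code with two phases).** Define

$$
R(s_1,s_2)=\begin{pmatrix}2+s_1&-1\\-1&2+s_2\end{pmatrix}^{-1}.
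$$

The matrix $R_0=R(0,0)$ has eigenvalues $1$ and $1/3$. Let $A=[B\ \,C]$, where $B,C$ are $n\times n$ and $\|A\|\le1$. For a $2\times2$ covariance matrix $Q$, put

$$
f_Q(\mathbf s)=\frac1{2n}\log\det\big(\mathrm{Id}+(Q\otimes\mathrm{Id}_n)S\big),\qquad
S=\operatorname{diag}(s_1,s_2)\otimes\mathrm{Id}_n+s_3A^TA.
$$

Let $N=kn$. The side information $V$ is a codebook of $M=\lceil e^{N/4}\rceil$ independent words. Each word has $k$ independent blocks with law $\mathcal N(0,(\mathrm{Id}_2-R_0)\otimes\mathrm{Id}_n)$. Form $(X_1,X_2)$ by choosing a word uniformly and adding independent $\mathcal N(0,R_0\otimes\mathrm{Id}_n)$ vectors to its blocks. Obtain $X_3$ by applying $A$ to each block. All three vectors lie in $\mathbb R^N$ and meet the power constraint. We claim that

$$
\lim_{k\to\infty}I_{\underline X\mid V}=\min\big\{f_{\mathrm{Id}},\ \tfrac14+f_{R_0}\big\}. \tag{6}
$$

Given the word, the remaining information is $Nf_{R_0}$. Let $\imath$ be the information density between a Gaussian word and its output. It is a sum of $k$ IID integrable terms, with mean $N(f_{\mathrm{Id}}-f_{R_0})$. Given $V$, the information about the index of the word is at most $\min\{\log M,\mathbb E\imath\}$. Jensen's inequality over the unused words bounds it below by

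$$
-\mathbb E\log(M^{-1}+e^{-\imath})\ge\mathbb E\min\{\log M,\imath\}-\log2.
$$

The law of large numbers gives (6).

By data processing, $f_{\mathrm{Id}}-f_{R_0}$ is non-decreasing in the matrix $S$. At $S=c\,\mathrm{Id}$ it equals $\frac12\log\frac{1+c}{1+c/3}$, which is below $\frac14$ for $c=\frac12$ and above $\frac14$ for $c=3$. Hence the limit equals $f_{\mathrm{Id}}$ on $[0,\frac14]^3$, and equals $\frac14+f_{R_0}$ when $s_1,s_2\ge3$.

## III. The Range of the Transform

### A. Problem formulation

**Definition 1.** The set $\Gamma_L$ is the pointwise closure of the functions $I_{\underline X}$, over all $N$ and all $X_1,\dots,X_L\in\mathbb R^N$ with $\mathbb E\|X_\ell\|^2\le N$. The set $\Gamma_L^\infty$ is defined in the same way, except that the vectors may have any finite dimensions.

**Definition 2.** A *rational inequality* has the form $\sum_kc_kf(\mathbf s_k)\le c_0$, with finitely many terms and rational data. A set of functions has an *effective description* if some algorithm lists rational inequalities whose common solutions are exactly the restrictions of its members to rational points. The list may be infinite.

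### B. Converging sequences

The functions in Definition 1 vanish at zero and are uniformly Lipschitz. Both sets are therefore compact, and convergence at rational points implies locally uniform convergence. In particular, derivatives converge in the sense of distributions.

Both sets also contain the corresponding conditional functions $I_{\underline X\mid V}$. Indeed, draw $v_1,\dots,v_k$ independently from the law of $V$, and stack independent collections with the conditional laws given these values, using normalization $kN$. The powers and the function values converge by the law of large numbers. A rescaling by $1-o(1)$ restores the power constraint.

Finally, both sets are convex. Equalize the normalizations by stacking, pad with zeros in the unrestricted case, and let $V$ select one of two collections.

### C. Results

**Theorem 1.** A function $f:[0,\infty)^2\to\mathbb R$ belongs to $\Gamma_2^\infty$ if and only if it is non-decreasing, concave, and submodular, with $f(0)=0$ and $f(\mathbf s)\le\frac12(s_1+s_2)$.

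Moreover, every continuous, non-increasing, convex, submodular function $J$ on $[0,1]^2$ with $J(1,1)=0$ is the restriction of $f^*$ for some $f\in\Gamma_2^\infty$.

For the next result, let

$$
R_*=R(3,3)=\frac1{24}\begin{pmatrix}5&1\\1&5\end{pmatrix}.
$$

For $A=[B\ \,C]$ with $B,C$ of size $N\times N$, write

$$
H_A(R)=A(R\otimes\mathrm{Id})A^T=R_{11}BB^T+R_{22}CC^T+R_{12}(BC^T+CB^T).
$$

**Assumption 1 (Two Phases).** The function $f$ satisfies

$$
f(s,s,t)=\log(1+s)+f\Big(0,0,\frac t{1+s}\Big),\qquad 0\le s,t\le\tfrac14, \tag{7}
$$

$$
f(s_1,s_2,0)=f(3,3,0)+\frac12\log\frac{\det R_*}{\det R(s_1,s_2)},\qquad s_1,s_2\ge3. \tag{8}
$$

**Theorem 2.** Let $f\in\Gamma_3$ satisfy Assumption 1. Then there are deterministic $N_n\times2N_n$ matrices $A_n$, with $\tau H_{A_n}(R_*)\le2$, such that for all $s_1,s_2\ge3$ and $t\ge0$,

$$
2f(s_1,s_2,t)-2f(s_1,s_2,0)=\lim_{n\to\infty}\tau\log\big(\mathrm{Id}+tH_{A_n}(R(s_1,s_2))\big). \tag{9}
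$$

Conversely, for every $N\times2N$ matrix $A$ with $\|A\|\le1$, some $f\in\Gamma_3$ satisfies Assumption 1 and (9) with $A_n=A$.

**Theorem 3.** Fix $L\ge3$. The set $\Gamma_L$ has no effective description. Furthermore:

1. No algorithm decides whether a given rational inequality holds on $\Gamma_L$.
2. No algorithm, given rational $c_k$ and $\mathbf s_k$, computes $\max_{f\in\Gamma_L}\sum_kc_kf(\mathbf s_k)$ to within additive error one.

**Theorem 4.** No algorithm, given $L$, produces an effective description of $\Gamma_L^\infty$. Statements 1 and 2 of Theorem 3 hold for $\Gamma_L^\infty$ when $L$ is part of the input.

## IV. Proofs

### A. Proof of Theorem 1

Necessity follows from (3), since the listed properties survive pointwise limits.

Let $J$ be any finite, non-increasing, submodular function on $[0,1]^2$ with $J(1,1)=0$. Apply Example 1 with $h(a,b)=J(u_a,u_b)$. Rounding $\mathbf u$ upward to the grid does not increase $J$, and it changes $\langle\mathbf u,\mathbf s\rangle$ by at most $(s_1+s_2)/k$. Letting $k\to\infty$ shows that

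$$
f_J(\mathbf s)=\inf_{\mathbf u\in[0,1]^2}\Big(J(\mathbf u)+\tfrac12\langle\mathbf u,\mathbf s\rangle\Big)
$$

belongs to $\Gamma_2^\infty$. If $J$ is also continuous and convex, the minimax theorem gives $f_J^*(\mathbf u)=\min_{\mathbf v\le\mathbf u}J(\mathbf v)=J(\mathbf u)$. This proves the second statement.

Now let $f$ have the listed properties, and define

$$
J(\mathbf u)=\sup_{\mathbf s\in[0,T]^2}\Big(f(\mathbf s)-\tfrac12\langle\mathbf u,\mathbf s\rangle\Big).
$$

This function is finite and non-increasing, and $J(1,1)=0$. To check submodularity, let $u\le u'$ and $v\le v'$. Take candidates $\mathbf s$ for $J(u,v)$ and $\mathbf t$ for $J(u',v')$. Use $(s_1\vee t_1,s_2\wedge t_2)$ as a candidate for $J(u,v')$, and $(s_1\wedge t_1,s_2\vee t_2)$ for $J(u',v)$. The sum of the two values of $f$ does not decrease, by submodularity. The sum of the linear costs does not increase, by rearrangement. Hence

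$$
J(u,v)+J(u',v')\le J(u,v')+J(u',v).
$$

Concavity, submodularity, and the bound on $f$ imply that its coordinate slopes lie in $[0,\frac12]$. Choosing $\mathbf u$ to be twice a supergradient shows that $f_J=f$ on $(0,T]^2$, and hence on $[0,T]^2$. Let $T\to\infty$. ∎

### B. Proof of Theorem 2

The converse follows from Example 2 and the identity

$$
\det(R^{-1}\otimes\mathrm{Id}+tA^TA)=(\det R)^{-N}\det\big(\mathrm{Id}+tH_A(R)\big). \tag{10}
$$

For the direct part, take triples whose functions $I_n$ converge to $f$. We suppress $n$ on the vectors and write $Z=(X_1,X_2)\in\mathbb R^{2N}$.

*Step 1: The third vector is nearly affine in $Z$.* Put $F_n(\sigma,t)=2I_n(\sigma-1,\sigma-1,t)$, and call its limit $F$. Take the matrices $T_i$ of (3) at this point. Let $T=T_1+T_2$, and let $\Pi$ project onto the range of $T$. The dimension constraint gives $\tau\Pi\le2$.

The columns of $\Sigma^{1/2}$ have the same Gram matrix as the centered coordinates of $\underline X$ under the posterior. Consequently,

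$$
\rho_n(\sigma,t)=\mathbb E\,\tau\big((\mathrm{Id}-\Pi)T_3\big)
$$

is the normalized error of the best affine prediction of $X_3$ from $Z$, with coefficients depending on the observations. Expanding $\mathbb E\,\tau(\Pi-\sigma T+tT_3)^2\ge0$ and using (3) gives $2t\rho_n\le\mathcal DF_n$, where

$$
\mathcal DF=2-2\sigma F_\sigma+2tF_t-\sigma^2F_{\sigma\sigma}+2\sigma tF_{\sigma t}-t^2F_{tt}.
$$

By (7), we have $\sigma F_\sigma+tF_t=2$ on $(1,\frac54)\times(0,\frac14)$. Differentiating in the sense of distributions gives

$$
\sigma F_{\sigma\sigma}=-F_\sigma-tF_{\sigma t},\qquad \sigma F_{\sigma t}=-F_t-tF_{tt}.
$$

Substitution yields $\mathcal DF=-4t^2F_{tt}$.

Fix $\delta<\frac14$. Choose smooth, compactly supported probability densities $\varphi_0$ on $(1,1+\delta)$ and $\psi$ on $(-\infty,\log\delta)$, with $\int|\psi'|\le\delta$. Then $\varphi(\sigma,t)=\varphi_0(\sigma)\psi(\log t)/t$ is a probability density. Since $0\le F_t\le1$,

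$$
\limsup_n\int\varphi\rho_n\le\langle-2tF_{tt},\varphi\rangle=2\int F_t\,\partial_t(t\varphi)\le2\delta.
$$

Letting $\delta\to0$ slowly, we obtain points $\boldsymbol\eta_n\to0$ in $(0,\infty)^3$ with the following property. Given $\underline{\widetilde X}(\boldsymbol\eta_n)$, the vector $X_3$ is affine in $Z$ up to mean-square error $o(N)$.

*Step 2: The covariance in the second phase.* Draw $(\zeta_1,\zeta_2)$ independently of everything else, from a smooth density compactly supported in $(3,3+\delta)^2$. Let $V$ consist of this pair, the observation from Step 1, and a fresh observation at $(\zeta_1,\zeta_2,0)$.

For fixed $\delta$, integration by parts shows that the averaged derivatives of $I_n$ in $s_1,s_2$ converge to those of $f(s_1,s_2,0)$. By (8), the latter are given by $2\partial_if=R_{ii}$ and $-2\partial_i\partial_jf=R_{ij}^2$. Let $\delta\to0$ sufficiently slowly. From now on, write $\Sigma=\operatorname{Cov}(Z\mid V)$, $a=5/24$, and $b=1/24$. Equations (2) and (3) give

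$$
I_{\underline X\mid V}(\mathbf s)\to f\big((3,3,0)+\mathbf s\big)-f(3,3,0), \tag{11}
$$

$$
\mathbb E\,\tau\Sigma_{ii}\to a,\qquad\mathbb E\,\tau\Sigma_{ii}^2\to a^2,\qquad\mathbb E\,\tau(\Sigma_{12}\Sigma_{21})\to b^2.
$$

Thus $\|\Sigma_{ii}-a\,\mathrm{Id}\|_2\to0$, and $\|\Sigma_{ii}^{1/2}-\sqrt a\,\mathrm{Id}\|_4\to0$ by (1). Write $\Sigma_{12}=\Sigma_{11}^{1/2}K\Sigma_{22}^{1/2}$ with $\|K\|\le1$. Hölder's inequality gives $\|\Sigma_{12}-aK\|_2\to0$, so $\mathbb E\,\tau(a^2KK^T)\to b^2$.

Now evaluate (11) at $(1,1,0)$ and apply the Gaussian maximum entropy bound. Since $\tau\log(\mathrm{Id}+\cdot)$ is Lipschitz in normalized trace norm on positive semidefinite matrices,

$$
\begin{aligned}
\log\big((1+a)^2-b^2\big)&\le\liminf\mathbb E\,\tau\log(\mathrm{Id}+\Sigma)\\
&=\liminf\mathbb E\,\tau\log\big((1+a)^2\mathrm{Id}-a^2KK^T\big).
\end{aligned}
$$

This is asymptotic equality in Jensen's inequality for $x\mapsto\log((1+a)^2-x)$, which is strongly concave on $[0,a^2]$. Hence $\|a^2KK^T-b^2\mathrm{Id}\|_2\to0$.

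Write $K=(KK^T)^{1/2}O$ with $O$ orthogonal. Then $\|aK-bO\|_2\to0$. Replace $X_2$ by $OX_2$. This changes neither (11) nor the affine prediction error given $V$, and afterwards

$$
\|\Sigma-R_*\otimes\mathrm{Id}\|_2\to0.
$$

*Step 3: The information has its Gaussian value.* Write $Z-\mathbb E[Z\mid V]=\Sigma^{1/2}\xi$, where $\xi$ has conditional mean zero and conditional covariance $\mathrm{Id}$. On the kernel of $\Sigma$, use independent Gaussian coordinates for $\xi$. Set $G=(R_*\otimes\mathrm{Id})^{1/2}$ and $Z'=G\xi$. By (1), $Z'$ differs from the centered $Z$ by $o(N)$ in mean square.

Let $AZ'$ be the least-squares regression of the centered $X_3$ on $Z'$, conditionally on $V$. The power constraint gives $\mathbb E\,\tau H_A(R_*)\le1$. Since $Z$ is affine in $Z'$, Step 1 shows that the regression error is $o(N)$. By (4), the limit (11) also holds for $(Z',AZ')$.

For a $V$-measurable matrix $S\succeq0$, define

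$$
\Delta_n(S)=\frac12\mathbb E\,\tau\log(\mathrm{Id}+S)-\frac1NI(\xi;S^{1/2}\xi+W\mid V).
$$

This is the normalized conditional relative entropy of $S^{1/2}\xi+W$ from $\mathcal N(0,\mathrm{Id}+S)$. It is nonnegative, and it is non-decreasing in $S$ by data processing. Equations (8) and (11) give $\Delta_n(cG^2)\to0$ for every $c>0$. Since $G^2\succeq\frac16\mathrm{Id}$, we also have $\Delta_n(c\,\mathrm{Id})\to0$ for every $c$.

Capping the eigenvalues of $S$ at $c$ cannot increase the mutual information, and it lowers the first term of $\Delta_n$ by at most $\mathbb E\,\tau S/(2c)$. Therefore

$$
0\le\Delta_n(S)\le\Delta_n(c\,\mathrm{Id})+\frac{\mathbb E\,\tau S}{2c}.
$$

It follows that $\Delta_n(S_n)\to0$ whenever $\mathbb E\,\tau S_n$ is bounded. Take

$$
S_n=G\big(\operatorname{diag}(s_1-3,s_2-3)\otimes\mathrm{Id}+tA^TA\big)G.
$$

Together with (8), (10), and (11), this proves (9) with an expectation over the random matrix $A=[B\ \,C]$.

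To remove the expectation, take many independent copies of $(B,C)$ and form their block-diagonal sums. The law of large numbers supplies deterministic matrices that satisfy the trace bound and (9) at all rational points. Uniform Lipschitz continuity extends (9) to all points. ∎

### C. Nonlocal games

We describe a game by labels $1,\dots,m$, one for each question–answer pair. The labels are partitioned by question into groups $G_1,\dots,G_g$. The rational weight $\gamma_{ij}$ is the probability of the corresponding pair of questions if the answers win, and zero otherwise.

The *entangled value* is the supremum of $\sum_{i,j}\gamma_{ij}\langle\psi,(F_i\otimes F'_j)\psi\rangle$. Here $\psi$ is a finite-dimensional unit vector, and $F_i,F_i'$ are positive semidefinite matrices that sum to the identity over each group.

**Fact ([15, Section 1.2]).** From a Turing machine one can compute a game with the following properties. If the machine does not halt, the entangled value is at most $\frac12$. If it halts, there are real symmetric $d\times d$ projections $T_i$, summing to the identity over each group, with $\sum_{i,j}\gamma_{ij}\frac1d\operatorname{tr}(T_iT_j)=1$.

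In [15] the halting case is stated for finite-dimensional synchronous strategies. These are mixtures of strategies in the trace form above [17], and each component of a perfect mixture is perfect. Doubling $d$ makes the matrices real.

Let $\mathcal C_m$ be the closure of the convex cone of matrices $[\operatorname{tr}(T_iT_j)]$, where the $T_i$ are real and positive semidefinite. This is the closed completely positive semidefinite cone of Laurent and Piovesan [18]. The next lemma is a limiting form of the conic description of quantum correlations in [19].

**Lemma 1.** Suppose that $w\in\mathcal C_m$ satisfies

$$
\sum_{i\in G_x,\,j\in G_y}w_{ij}=1\ \text{ for all }x,y,\qquad\sum_{i,j}\gamma_{ij}w_{ij}=1. \tag{12}
$$

Then the machine halts.

*Proof.* Take a sequence with $\operatorname{tr}(T_iT_j)\to w_{ij}$. Put $K_x=\sum_{i\in G_x}T_i$ and $K=K_1$. By (12), $\|K\|_F\to1$ and $\|K_x-K\|_F\to0$. For $i\in G_x$, write $T_i=K_x^{1/2}F_iK_x^{1/2}$, where the $F_i\succeq0$ sum to the identity over the group. Inequality (1) with $p=2$ and Hölder's inequality give $\|T_i-K^{1/2}F_iK^{1/2}\|_F\to0$. Thus

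$$
w_{ij}=\lim\operatorname{tr}(KF_iKF_j)=\lim\langle\psi,(F_i\otimes F_j)\psi\rangle,\qquad\psi=\frac{\operatorname{vec}K}{\|K\|_F}.
$$

The entangled value is therefore one. ∎

### D. Proof of Theorem 3

Fix a machine and its game. Define

$$
a_i=\frac i{2m}\quad(0\le i\le m),\qquad c=a_1^2,\qquad\kappa=\frac{c^2}{2mg^2},\qquad q(a)=\prod_{i=0}^m(a-a_i).
$$

We set up a countable linear system in the following unknowns:

- the values $f(\mathbf s)\in[0,\frac12\sum_\ell s_\ell]$ at rational points of $[0,\infty)^3$;
- for each $k\ge1$, the coefficients of a homogeneous polynomial $p_k(x,y,z)$ of degree $k$, each in $[-3^k,3^k]$;
- a symmetric matrix $(w_{ij})_{0\le i,j\le m}$ with entries in $[0,1]$.

The intended meaning is

$$
p_k=\tau(xP_1+yP_2+zP_3)^k,\qquad(P_1,P_2,P_3)=(BB^T,\ CC^T,\ BC^T+CB^T). \tag{13}
$$

Write $p_k(R)=p_k(R_{11},R_{22},R_{12})$. The constraints are as follows.

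**(S1)** Assumption 1 holds at rational points.

**(S2)** For rational $s_1,s_2\ge3$ and $t\ge0$, and all integers $r\ge1$,

$$
\Big|2f(s_1,s_2,t)-2f(s_1,s_2,0)+\sum_{k=1}^r\frac{(-t)^k}k\,p_k(R(s_1,s_2))\Big|\le t^{r+1}.
$$

**(S3)** The quantities $\tau\,q(P_1)^2$, $\tau(P_2-P_1^2)^2$, and $\tau(P_3^2-cP_3)^2$ vanish. We read these as linear equations in the unknowns: each $\tau P_i^k$ is a coefficient of $p_k$, and $3\tau(P_1^2P_2)$ is the coefficient of $x^2y$ in $p_3$.

**(S4)** Put $\lambda_i=a_ix+a_i^2y$. For each $k\ge0$, the coefficient of $z^2$ in $p_{k+2}$ equals

$$
\frac{k+2}2\sum_{i,j=0}^mw_{ij}\sum_{l=0}^k\lambda_i^l\lambda_j^{k-l}.
$$

**(S5)** The matrix $(w_{ij}/\kappa)_{1\le i,j\le m}$ satisfies (12).

Suppose that $P_1=\sum_ia_iE_i$ is a spectral decomposition and that $P_2=P_1^2$. Expanding the trace then shows that (S4) holds with

$$
w_{ij}=\tau(E_iP_3E_jP_3). \tag{14}
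$$

**Lemma 2.** The system has a solution with $f\in\Gamma_3$ if and only if the machine halts.

*Proof.* Suppose that the machine halts, and take the projections $T_i$ from the Fact. Define the $md\times md$ matrices

$$
D=\operatorname{diag}(a_1\mathrm{Id}_d,\dots,a_m\mathrm{Id}_d),\qquad Q=\frac cg\,[T_iT_j]_{i,j=1}^m.
$$

Since $\sum_iT_i^2=g\,\mathrm{Id}$, the matrix $Q/c$ is a projection. Since $D,D^2\succeq c\,\mathrm{Id}$, we have

$$
\begin{pmatrix}D&Q/2\\Q/2&D^2\end{pmatrix}\succeq0.
$$

Split the square root of this matrix into its upper and lower halves. Append $md$ zero rows to each half to obtain square matrices $B,C$ of size $N=2md$. Then

$$
(P_1,P_2,P_3)=(D\oplus0,\ D^2\oplus0,\ Q\oplus0),\qquad\|[B\ \,C]\|^2=\|D+D^2\|\le1.
$$

Take $f$ from the converse part of Theorem 2, and define $p_k$ and $w$ by (13) and (14). The bounds on the unknowns and constraints (S1), (S3), and (S4) hold by construction. Constraint (S2) is the Taylor bound for $\log(1+t\lambda)$ with $0\le\lambda\le1$. Finally, $w_{ij}=\kappa\,\frac1d\operatorname{tr}(T_iT_j)$ for $i,j\ge1$, which gives (S5).

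Conversely, take a solution with $f\in\Gamma_3$. By continuity, Assumption 1 holds at all points, so Theorem 2 supplies matrices $A_n$.

*Bounded norms.* The spectral distributions of $H_{A_n}(R_*)$ have bounded means, so a subsequence converges weakly to a probability measure $\nu$. The coefficient bounds give $|p_k(R(s_1,s_2))|\le2^k$ for $s_1,s_2\ge3$. By (9), (S2), and uniform integrability,

$$
\int\log(1+t\lambda)\,d\nu(\lambda)=-\sum_{k\ge1}\frac{(-t)^k}k\,p_k(R_*),\qquad0<t<\tfrac12.
$$

Differentiate $k$ times and let $t\downarrow0$. Monotone convergence gives $\int\lambda^k\,d\nu\le2^k$, so $\nu$ is supported on $[0,2]$.

Let $\Pi_n$ be the spectral projection of $H_{A_n}(R_*)$ onto $[0,3]$. Its normalized corank $\epsilon_n$ tends to zero. Replace $A_n$ by $\Pi_nA_n$. Since $R(s_1,s_2)\preceq R_*$, eigenvalue interlacing and Jensen's inequality show that the trace in (9) changes by at most $\epsilon_n\log(1+2t/\epsilon_n)\to0$. Thus (9) still holds, and now $\|A_n\|^2\le18$.

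*Convergence of the polynomials.* Define $P_1,P_2,P_3$ from $A_n$ by (13), and pass to a subsequence on which all coefficients of their trace polynomials converge. Comparing power series in (9) and (S2) shows that the limit of degree $k$ agrees with $p_k$ at $R(s_1,s_2)$, for all rational $s_1,s_2\ge3$. But

$$
(R_{11},R_{22},R_{12})=\det R\cdot(2+s_2,\ 2+s_1,\ 1).
$$

Homogeneous polynomials that agree at all these points are equal. Hence (13) holds in the limit, coefficient by coefficient. This step is the reason that the second phase must be correlated.

*Identification of $w$.* Round the eigenvalues of $P_1$ to the nearest $a_i$. Replace $P_2$ by the square of the rounded matrix, and replace $P_3$ by its positive part. By (S3), each change tends to zero in $\|\cdot\|_2$. The operator norms are bounded, so the limiting polynomials are unchanged.

Along a further subsequence, the matrices in (14) converge to some $w'$, which also satisfies (S4). Put $\delta=w-w'$. Subtract the two versions of (S4), divide by $(k+2)/2$, and sum over $k$. For small $x,y$ this gives

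$$
\sum_{i,j}\frac{\delta_{ij}}{(1-\lambda_i)(1-\lambda_j)}=0.
$$

This is an identity of rational functions. By homogeneity,

$$
\sum_{i,j}\frac{\delta_{ij}}{\pi(a_i)\pi(a_j)}=0
$$

for every polynomial $\pi$ of degree at most two that has no root among the $a_i$.

Take $\pi(a)=a-\alpha$, multiply by $\pi(a_i)^2$, and let $\alpha\to a_i$. This gives $\delta_{ii}=0$ for every $i$. For $i\ne j$, take $\pi(a)=(a-\alpha)(a-\beta)$, multiply by $\pi(a_i)\pi(a_j)$, and let $(\alpha,\beta)\to(a_i,a_j)$. This gives $\delta_{ij}=0$.

Therefore $w_{ij}=\lim\tau(T_iT_j)$, where $T_i=P_3^{1/2}E_iP_3^{1/2}\succeq0$. By (S5) and Lemma 1, the machine halts. ∎

We now finish the proof of Theorem 3. The system can be listed effectively as rational linear inequalities, each in finitely many unknowns. For (S1), replace each logarithmic constant by converging rational upper and lower bounds.

Suppose that $\Gamma_3$ had an effective description, and add its inequalities to the list. By Lemma 2, the combined system is infeasible exactly when the machine does not halt. The unknowns range over a product of compact intervals, so infeasibility is equivalent to infeasibility of a finite subsystem. Finite subsystems can be tested by linear programming. The non-halting machines would then be recursively enumerable, a contradiction.

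For $L>3$, apply the same system to $f(s_1,s_2,s_3,0,\dots,0)$. These restrictions form exactly the set $\Gamma_3$.

Finally, $\Gamma_L$ is compact and convex. By separation, it is cut out by the rational inequalities that hold on it with positive margin. An algorithm as in statement 1 would list all valid inequalities. An algorithm as in statement 2 would, after scaling the coefficients, compute the maximum to any precision, and would therefore list all inequalities that hold with positive margin. Either list would be an effective description. ∎

### E. Proof of Theorem 4

Take $L=m$. Besides the values of $f$, use unknowns $\mu\in[0,1]^m$ and a symmetric $w\in[0,1]^{m\times m}$. Impose (12) and, for all rational $\mathbf s\ge0$,

$$
\Big|2f(\mathbf s)-\langle\mu,\mathbf s\rangle+\tfrac12\mathbf s^Tw\,\mathbf s\Big|\le\Big(\sum_is_i\Big)^3. \tag{15}
$$

If the machine halts, let $N=d$ and $X_i=T_i\xi$, with $\xi$ standard Gaussian. Then $2I_{\underline X}(\mathbf s)=\tau\log(\mathrm{Id}+\sum_is_iT_i)$. The constraints hold with $\mu_i=\tau T_i$ and $w_{ij}=\tau(T_iT_j)$.

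Conversely, take a solution with $f\in\Gamma_m^\infty$. Let $\varphi$ be a smooth probability density compactly supported in $(0,\infty)^m$, and put $\varphi_\epsilon=\epsilon^{-m}\varphi(\cdot/\epsilon)$. By (3) and integration by parts, $-2\int f\,\nabla^2\varphi_\epsilon$ belongs to the closed convex cone $\mathcal C_m$. By (15), it equals $w+O(\epsilon)$. Hence $w\in\mathcal C_m$, and the machine halts by Lemma 1. The compactness and separation arguments of Section IV-D complete the proof. ∎

## V. Conclusion

The range of the additive Gaussian noise transform has a simple description for two vectors of unrestricted dimension. For three vectors whose common dimension is the normalization, it has no effective description. In that setting, no single-letter formula that can be evaluated to arbitrary accuracy gives the best constants in all linear inequalities.

Two cases remain open. One is two vectors of equal dimension, where Costa's inequality adds restrictions to those of Theorem 1. The other is a fixed number $L\ge3$ of vectors of unrestricted dimension, where the dimension bounds used in Theorem 2 are unavailable.

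## References

[1] G. Reeves, "Additivity of information in multilayer networks via additive Gaussian noise transforms," arXiv preprint, Oct. 2017.

[2] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inform. Theory*, vol. 51, no. 4, 2005.

[3] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inform. Theory*, vol. 55, no. 8, 2009.

[4] A. Kireeva and J.-C. Mourrat, "Breakdown of a concavity property of mutual information for non-Gaussian channels," arXiv:2304.05129.

[5] M. H. M. Costa, "A new entropy power inequality," *IEEE Trans. Inform. Theory*, vol. 31, no. 6, 1985.

[6] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inform. Theory*, vol. 57, no. 4, 2011.

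[7] G. Reeves and H. Pfister, "Understanding phase transitions via mutual information and MMSE," arXiv:1907.02095.

[8] N. Merhav, D. Guo, and S. Shamai, "Statistical physics of signal estimation in Gaussian noise: Theory and examples of phase transitions," *IEEE Trans. Inform. Theory*, vol. 56, no. 3, 2010.

[9] R. Bustin and S. Shamai, "MMSE of 'bad' codes," *IEEE Trans. Inform. Theory*, vol. 59, no. 2, 2013.

[10] Z. Zhang and R. W. Yeung, "A non-Shannon-type conditional inequality of information quantities," *IEEE Trans. Inform. Theory*, vol. 43, no. 6, 1997.

[11] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inform. Theory*, vol. 69, no. 6, 2023.

[12] G. Yashfe, "On the recognition problem for limits of entropy functions," arXiv:2509.06302.

[13] "Undecidability of bag query containment and unconditional linear information inequalities," arXiv:2612.24918.

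[14] "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[15] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "MIP\* = RE," arXiv:2001.04383.

[16] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[17] V. I. Paulsen, S. Severini, D. Stahlke, I. G. Todorov, and A. Winter, "Estimating quantum chromatic numbers," *J. Funct. Anal.*, vol. 270, no. 6, 2016.

[18] M. Laurent and T. Piovesan, "Conic approach to quantum graph parameters using linear optimization over the completely positive semidefinite cone," *SIAM J. Optim.*, vol. 25, no. 4, 2015.

[19] J. Sikora and A. Varvitsiotis, "Linear conic formulations for two-party correlations and values of nonlocal games," *Math. Program.*, vol. 162, 2017.
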